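\documentclass{article}

\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage[round]{natbib}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{example}{Example}[section]

\newcommand{\R}{\mathbb{R}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\Pt}{\widetilde{\mathbb{P}}}
\newcommand{\Ln}{\widehat{L}_n}
\newcommand{\Mn}{\widehat{\bm{M}}_n}
\newcommand{\Ms}{\bm{M}^{\ast}}
\newcommand{\Mss}{\bm{M}^{\ast\ast}}
\newcommand{\bM}{\bm{M}}
\newcommand{\bH}{\bm{H}}
\newcommand{\bU}{\bm{U}}
\newcommand{\bG}{\bm{\Gamma}}
\newcommand{\bx}{\bm{x}}
\newcommand{\by}{\bm{y}}
\newcommand{\br}{\bm{r}}
\newcommand{\bh}{\bm{h}}
\newcommand{\be}{\bm{e}}
\newcommand{\bu}{\bm{u}}
\newcommand{\bv}{\bm{v}}
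\newcommand{\bmu}{\bm{\mu}}
\newcommand{\bnu}{\bm{\nu}}
\newcommand{\ind}{\mathbb{I}}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\diag}{diag}

\title{An Elementary Proof of Asymptotic Normality of $k$-means Clustering
for Data Missing Completely at Random}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
On incomplete data, $k$-means can be run by measuring every distance on the observed coordinates only.
Under the Missing Completely at Random (MCAR) mechanism, Guan (2026) obtained a quadratic approximation of the resulting empirical loss, and deduced that the estimated centers converge at rate $n^{-1/2}$ and are asymptotically normal.
That proof, like Pollard's for complete data, rests on Donsker classes and on differentiating integrals over moving Voronoi cells.
We give a short proof that uses neither.
The loss is an exact quadratic minus the amount gained by reassigning points.
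One union bound controls the fluctuation of this gain, and one change of variables gives its mean.
Beyond the law of large numbers and the ordinary central limit theorem, the only probabilistic tool is Bernstein's inequality.
The proof applies unchanged when the missing probabilities depend continuously on the data.
We also shorten the proof that well-separated true centers are recovered.
\end{abstract}

\section{Introduction}

The $k$-means method summarizes a sample by $k$ centers, chosen to minimize the average squared distance from an observation to its closest center.
When some entries are missing, a natural remedy is to leave them out of each distance \citep{chi2016,wang2019}.
\citet{terada2025} proved that the resulting estimator is consistent for the minimizer of its expected loss under the Missing Completely at Random (MCAR) mechanism.
The main theorem of \citet[Theorem~3.3 and Corollary~3.1]{guan2026} refines this to a quadratic approximation of the empirical loss and a central limit theorem for the centers.

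For complete data, the corresponding results are due to \citet{pollard1981,pollard1982}, and Guan follows the plan of the second of these papers.
One proves differentiability in quadratic mean, shows that the normalized remainders form a Donsker class, and invokes asymptotic equicontinuity.
The Donsker property is imported from Pollard's Lemma~B.
One then finds the Hessian by differentiating integrals over cells whose boundaries move; see also \citet{pages2014} and \citet{liu2020} for this calculation.
The stochastic part can be shortened by citing a general theorem on Lipschitz M-estimators \citep[Theorem~5.23]{vaart1998}.
However, that theorem rests on a maximal inequality proved by chaining and on a separate rate theorem, and it takes the second-order expansion of the expected loss as a hypothesis.

The difficulty these tools address is uniformity in the centers.
A union bound over a fine grid is much simpler, but it costs a logarithmic factor, which a central limit theorem cannot afford in its leading term.
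For instance, the $\log n/n$ risk bound of \citet{antos2005} was improved to $1/n$ by \citet{levrard2013} using localization and entropy bounds.

Our observation is that the union bound is needed only for a term with ample room to spare.
If the cluster labels are frozen, the loss is exactly quadratic in the centers.
What remains is the gain from reassigning points.
When the centers move by $t$, only a fraction $O(t)$ of the points change label, and each gains $O(t)$.
The gain therefore has variance $O(t^3)$, whereas the increment of the loss has variance of order $t^2$.
The extra factor $t$ pays for any grid of polynomial size.
This leads to the following results.
\begin{itemize}
\item We give a self-contained proof of the quadratic approximation along every consistent sequence, of the $\sqrt n$-rate and of asymptotic normality, including the explicit covariance. It uses no Donsker class, chaining, peeling or moving-boundary formula.
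\item The same proof covers data missing not at random, provided the missing probabilities are continuous. Asymptotic normality beyond MCAR was left open by \citet{guan2026}.
\item We give a short proof of Guan's theorem on convergence to the true centers, under a weaker separation condition.
\end{itemize}
Two points in the statement of \citet{guan2026} need to be made precise.
The surface integrals must run over common faces of cells, and the constraint on the centers must be inactive at the optimum, as the original proof tacitly supposes.
Section~\ref{sec_rate} shows that both are forced.

Several ingredients are borrowed.
Splitting the loss according to old and new labels goes back to \citet{pollard1982} and is written out in \citet{levrard2013}.
Linear bounds on the mass near cell boundaries are the subject of the margin condition of \citet{levrard2015}.
Combining a grid with Bernstein's inequality is the device that \citet{bahadur1966} used for sample quantiles.
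The consistency argument is standard, and the final completion of the square is Pollard's.
Our contribution is to base both the stochastic and the geometric part of the proof on the gain, where each becomes elementary.

\section{Notations and preliminaries}

\subsection{Notations}

The pairs $(\bx_i,\br_i)\in\X\times\{0,1\}^p$, $i=1,\dots,n$, are independent with common law $\Pt$, where $\X\subset\R^p$.
The entry $x_{ij}$ is observed exactly when $r_{ij}=1$.
We write $\mathbb{P}$ for the law of $\bx_1$ and $\Pt_n$ for the empirical measure of the pairs.
Integrals of a function $g$ are written $\Pt g$ and $\Pt_n g$.
A $p\times k$ matrix is identified with the vector in $\R^{kp}$ obtained by stacking its columns, and $\|\cdot\|$ is the Euclidean norm.
The columns of $\bM$, $\bH$ and $\bU$ are $\bmu_l$, $\bh_l$ and $\bu_l$.
The symbol $\circ$ is the entrywise product, $\ind(\cdot)$ is an indicator, and $a_+=\max(a,0)$.
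Finally, $S$ is Lebesgue measure on a hyperplane (counting measure if $p=1$).

\subsection{The $k$-means clustering for missing data}

For a matrix of centers $\bM\in\R^{p\times k}$, put
\[
d_l(\bx,\br,\bM)=\|(\bx-\bmu_l)\circ\br\|^2,
\qquad
\phi(\bx,\br,\bM)=\min_{1\le l\le k}d_l(\bx,\br,\bM).
\]
The label $\ell(\bx,\br,\bM)$ is the smallest index attaining this minimum.
We often omit the arguments $(\bx,\br)$.
The empirical and expected losses are $\Ln(\bM)=\Pt_n\phi(\bM)$ and $L(\bM)=\Pt\phi(\bM)$.

\begin{assumption}\label{as_compact}
The set $\X$ is compact, and it lies in the ball of radius $B$ about the origin.
\end{assumption}

\begin{assumption}\label{as_unique}
Up to the order of its columns, $L$ has exactly one minimizer $\Ms$ on $\X^k$.
\end{assumption}

The estimator $\Mn$ is any measurable minimizer of $\Ln$ on $\X^k$, with its columns ordered so that $\|\Mn-\Ms\|$ is smallest.

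Set $c=4B+2$. If $\bx\in\X$ and all columns of $\bM$ and $\bM'$ have norm at most $B+1$, then
\begin{equation}\label{eq_lip}
|d_l(\bM)-d_l(\bM')|
=|\langle(\bmu_l-\bmu_l')\circ\br,\;2\bx-\bmu_l-\bmu_l'\rangle|
\le c\|\bM-\bM'\|.
\end{equation}
The same Lipschitz bound follows for the minimum $\phi$.

\section{Main results}

All proofs are in Appendix~\ref{sec_proofs}.

\subsection{Consistency}\label{sec_cons}

We begin with consistency, which needs no condition on the missing mechanism.
This is Theorem~3.2 of \citet{guan2026}.
Since no rate is required here, a fixed finite net can replace the Rademacher bound used there.

\begin{theorem}\label{thm_cons}
Under Assumptions~\ref{as_compact}--\ref{as_unique}, $\Mn\to\Ms$ in probability.
\end{theorem}

\subsection{Convergence rate and asymptotic normality}\label{sec_rate}

We next expand the loss around $\Ms$.
Write $\ell^\ast=\ell(\bx,\br,\Ms)$ and $\be_l=\be_l(\bx)=(\bx-\bmu_l^\ast)\circ\br$.
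For a displacement $\bH\in\R^{p\times k}$, define the \emph{reassignment gain}
\[
g_{\bH}=d_{\ell^\ast}(\Ms+\bH)-\phi(\Ms+\bH)\ \ge\ 0 .
\]
Let $\Delta\in\R^{kp}$ have $l$-th block $-2\,\ind(\ell^\ast=l)\,\be_l$, and let $\bm W$ be the diagonal $kp\times kp$ matrix with $l$-th block $\ind(\ell^\ast=l)\diag(\br)$.
Both are bounded functions of $(\bx,\br)$.
Expanding the square in $d_{\ell^\ast}$ gives the exact identity
\begin{equation}\label{eq_id}
\phi(\Ms+\bH)=\phi(\Ms)+\Delta^T\bH+\bH^T\bm W\bH-g_{\bH}.
\end{equation}
The law of large numbers and the central limit theorem take care of $\bm W$ and $\Delta$, so only $g_{\bH}$ needs attention.

\begin{assumption}\label{as_mech}
For each pattern $\br$ there is a continuous function $q_{\br}:\R^p\to[0,1]$ such that $\Pr(\br_1=\br\mid\bx_1)=q_{\br}(\bx_1)$.
\end{assumption}

\begin{assumption}\label{as_distinct}
In every coordinate $j$, the numbers $\mu_{1j}^\ast,\dots,\mu_{kj}^\ast$ are distinct.
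\end{assumption}

The MCAR mechanism, meaning that $\br_1$ is independent of $\bx_1$, is the case of constant $q_{\br}$.
By Assumption~\ref{as_distinct}, for $\br\ne\bm0$ and $l\ne m$ we may define
\[
\delta_{lm}^{\br}=\|(\bmu_l^\ast-\bmu_m^\ast)\circ\br\|>0,
\qquad
\bnu_{lm}^{\br}=(\bmu_l^\ast-\bmu_m^\ast)\circ\br\,/\,\delta_{lm}^{\br}.
\]
Then
\begin{equation}\label{eq_affine}
d_m(\bx,\br,\Ms)-d_l(\bx,\br,\Ms)
=2\delta_{lm}^{\br}\,\big\langle\bx-\tfrac12(\bmu_l^\ast+\bmu_m^\ast),\;\bnu_{lm}^{\br}\big\rangle .
\end{equation}
The zero set $\Pi_{lm}^{\br}\subset\R^p$ of this function is the perpendicular bisector of $\bmu_l^\ast\circ\br$ and $\bmu_m^\ast\circ\br$.
The common face of cells $l$ and $m$, which may be empty, is
\[
F_{lm}^{\br}=\{\by\in\Pi_{lm}^{\br}\;:\;d_l(\by,\br,\Ms)=\phi(\by,\br,\Ms)\}.
\]

\begin{assumption}\label{as_density}
The law $\mathbb{P}$ has a bounded Borel density $f$ vanishing outside $\X$, and for all $\br\ne\bm0$ and $l\ne m$,
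\[
\lim_{s\to0}\int_{F_{lm}^{\br}}|f(\by+s\bnu_{lm}^{\br})-f(\by)|\,dS(\by)=0 .
\]
\end{assumption}

This is automatic when $f$ is continuous on $\R^p$.
It also follows from Guan's conditions when $f$ is continuous only on $\X$ (Lemma~\ref{lem_compare}).

Three lemmas describe the size, the fluctuation and the mean of the gain.
The first says that few points change label and that each gains little.

\begin{lemma}\label{lem_size}
Under Assumptions~\ref{as_compact}--\ref{as_density}, there are a constant $K\ge1$ and sets $A_t\subset\X\times\{0,1\}^p$, $0<t\le1$, such that, on $\X\times\{0,1\}^p$ and for $\|\bH\|,\|\bH'\|\le t$,
\[
\Pt(A_t)\le Kt,\qquad
0\le g_{\bH}\le K\|\bH\|\,\ind(A_t),\qquad
|g_{\bH}-g_{\bH'}|\le K\|\bH-\bH'\| .
\]
\end{lemma}

These bounds alone yield the uniform estimate that replaces the Donsker argument.

\begin{lemma}\label{lem_fluct}
Under Assumptions~\ref{as_compact}--\ref{as_density},
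\[
\sup_{0<\|\bH\|\le1}\ \frac{|(\Pt_n-\Pt)g_{\bH}|}{n^{-1/2}\|\bH\|+\|\bH\|^2}\ \longrightarrow\ 0
\quad\text{in probability}.
\]
\end{lemma}

Along a line normal to a face, the gain falls linearly to zero between the old boundary and the new one.
Its integral along that line is the area of a triangle, and this explains the next formula.

\begin{lemma}\label{lem_mean}
Under Assumptions~\ref{as_compact}--\ref{as_density}, $\Pt g_{\bH}=J(\bH)+o(\|\bH\|^2)$ as $\bH\to\bm0$, where
\[
J(\bH)=\sum_{\br\ne\bm0}\ \sum_{l<m}\frac1{\delta_{lm}^{\br}}
\int_{F_{lm}^{\br}}\big(\langle\be_m,\bh_m\rangle-\langle\be_l,\bh_l\rangle\big)^2\,q_{\br}f\,dS .
\]
\end{lemma}

Let $\bG$ be the symmetric matrix with $\frac12\bH^T\bG\bH=\bH^T(\Pt\bm W)\bH-J(\bH)$.
Expanding the square in $J$ shows that its $p\times p$ blocks are
\begin{align*}
\bG_{ll}&=2\,\Pt\big[\ind(\ell^\ast=l)\diag(\br)\big]
-2\sum_{\br\ne\bm0}\sum_{m\ne l}\frac1{\delta_{lm}^{\br}}\int_{F_{lm}^{\br}}\be_l\be_l^T\,q_{\br}f\,dS,\\
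\bG_{lm}&=2\sum_{\br\ne\bm0}\frac1{\delta_{lm}^{\br}}\int_{F_{lm}^{\br}}\be_l\be_m^T\,q_{\br}f\,dS
\qquad(l\ne m).
\end{align*}
Put also
\[
\bm\gamma=\Pt\Delta,\qquad
\bm\xi_n=-\sqrt n\,(\Pt_n-\Pt)\Delta,\qquad
\bm\Xi=\Pt\,\Delta\Delta^T .
\]
At most one block of $\Delta$ is nonzero, so $\bm\Xi$ is block diagonal with blocks $4\,\Pt[\ind(\ell^\ast=l)\,\be_l\be_l^T]$.

Because $\Ms$ minimizes $L$ only over $\X^k$, the gradient $\bm\gamma$ need not vanish.
It does vanish under the following tangent condition, of the kind introduced by \citet{chernoff1954}.
The condition holds trivially when the centers are interior points of $\X$.

\begin{assumption}\label{as_free}
As $\bH\to\bm0$, $\dist(\Ms+\bH,\X^k)=o(\|\bH\|)$.
\end{assumption}

\begin{theorem}\label{thm_quad}
Let Assumptions~\ref{as_compact}--\ref{as_density} hold.
For every sequence of random matrices $\bH_n=o_P(1)$,
\[
\Ln(\Ms+\bH_n)=\Ln(\Ms)+(\bm\gamma-n^{-1/2}\bm\xi_n)^T\bH_n+\tfrac12\bH_n^T\bG\bH_n
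+o_P(n^{-1/2}\|\bH_n\|)+o_P(\|\bH_n\|^2).
\]
If $\bm\gamma=\bm0$, then $\bm\xi_n\xrightarrow{d}\mathcal N(\bm0,\bm\Xi)$.
Assumption~\ref{as_free} implies $\bm\gamma=\bm0$.
\end{theorem}

The rate and the limit law now follow together from a single comparison.

\begin{assumption}\label{as_pd}
The matrix $\bG$ is positive definite.
\end{assumption}

\begin{corollary}\label{cor_clt}
Under Assumptions~\ref{as_compact}--\ref{as_pd}, $\sqrt n(\Mn-\Ms)=\bG^{-1}\bm\xi_n+o_P(1)$.
In particular, $\|\Mn-\Ms\|=O_P(n^{-1/2})$ and
\begin{equation}\label{eq_clt}
\sqrt n(\Mn-\Ms)\xrightarrow{d}\mathcal N(\bm0,\ \bG^{-1}\bm\Xi\,\bG^{-1}).
\end{equation}
\end{corollary}

Taking $q_{\br}=\Pr(\br_1=\br)$ gives Theorem~3.3 and Corollary~3.1 of \citet{guan2026}.
Our Assumptions~\ref{as_compact}--\ref{as_distinct} and~\ref{as_pd} follow from Assumptions~1, 2, 4, 7 and~8 of that paper.
Here its Assumption~4 is read as independence of $\br_1$ and $\bx_1$, which is how the proof of its Lemma~3.5 uses it.
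The next lemma, which plays no part in the proofs above, shows that our other two assumptions lose nothing.

\begin{lemma}\label{lem_compare}
Let Assumptions~\ref{as_compact}--\ref{as_distinct} hold.
\begin{itemize}
\item[(a)] Assumptions~5--6 of \citet{guan2026} imply Assumption~\ref{as_density}. This holds even if $f$ is continuous only on $\X$, and whether the surface integrals there run over bisectors or over faces.
\item[(b)] Under Assumptions~\ref{as_density} and~\ref{as_pd}, the conclusion \eqref{eq_clt} implies Assumption~\ref{as_free}.
\end{itemize}
\end{lemma}

The following examples show why the statement in \citet{guan2026} has to be read as we have read it.

\begin{example}
No condition like Assumption~\ref{as_free} is listed there, but the proofs use $\bm\gamma=\bm0$ and compare $\Mn$ with an unconstrained perturbation of $\Ms$.
Take $p=k=1$ with no missing entries, and $\X=[-2,-1]\cup[1,2]$ with density $1/3$ on the left interval and $2/3$ on the right one.
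The mean is $1/2$, so $\Ms=1$ and $\bm\gamma=1$.
Moreover, $\Mn=1$ with probability tending to one, so \eqref{eq_clt} fails.
\end{example}

\begin{example}
The Hessian is printed there with integrals over $\Pi_{lm}^{\br}\cap\X$.
For $k\ge3$ these must be restricted to faces, as in \citet{pollard1982} and \citet{liu2020}.
Take complete data uniform on $[-3,3]$ and $k=3$, so that $\Ms=(-2,0,2)$.
Near $\Ms$, the loss $L$ is a function of $(\mu_1,\mu_2)$ plus a function of $(\mu_2,\mu_3)$.
Its mixed derivative in $(\mu_1,\mu_3)$ is therefore $0$, in agreement with the empty face between cells $1$ and $3$.
Integrating over their bisector $\{0\}$ would give $-1/3$.
\end{example}

\subsection{When are the true cluster centers recovered?}\label{sec_truth}

We turn to the last theorem of \citet{guan2026}, which is independent of the preceding results.
Let $k\ge2$, and let $\Mss$ minimize the complete-data loss $\mathbb{E}\min_l\|\bx_1-\bmu_l\|^2$ on $\X^k$.
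Let $z_i$ be the smallest index of a column of $\Mss$ nearest to $\bx_i$, and put
\[
\rho=\min_j\min_{l\ne m}|\mu_{lj}^{\ast\ast}-\mu_{mj}^{\ast\ast}|,\qquad
n_{\min}=\min_l\#\{i:z_i=l,\ \br_i=(1,\dots,1)^T\},\qquad
\kappa_n=\sqrt{n/n_{\min}} .
\]

\begin{assumption}\label{as_truth}
Each $r_{1j}$ is independent of $\bx_1$.
For some $\beta>0$, $\|\bx_1-\bmu_{z_1}^{\ast\ast}\|\le\beta$ almost surely.
For every $l$, $\bmu_l^{\ast\ast}=\mathbb{E}[\bx_1\mid z_1=l]$.
\end{assumption}

The last clause is the usual centroid property of $k$-means centers.
Guan's proof uses it when applying the law of large numbers to the cluster means.

\begin{theorem}\label{thm_truth}
Let Assumption~\ref{as_truth} hold, and let $\Mn$ minimize $\Ln$ on $\X^k$.
If $\Pr(\rho/\beta>2\kappa_n+4)\to1$, then, after reordering its columns, $\Mn\to\Mss$ in probability.
\end{theorem}

Theorem~3.4 of \citet{guan2026} requires $\rho/\beta>4\kappa_n+2$, which implies our condition because $\kappa_n\ge1$.
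We keep the outline of that proof, locating first the centers and then the labels.
The saving is in the first step, which reduces to the pigeonhole principle.

\section{Conclusions}

The limit theory of $k$-means with missing entries follows from the identity \eqref{eq_id} and three elementary facts about the reassignment gain.
Independence between the data and the missing pattern is not needed for asymptotic normality.
For example, Assumption~\ref{as_mech} allows each entry to be deleted, independently given the data, with probability $\exp(-\lambda x_{ij}^2)$, as in the simulations of \citet{guan2026}.
We have not checked the remaining assumptions for the distributions simulated there.

The limit is centered at $\Ms$, which in general differs from the true centers.
Our proof also uses the boundedness of $\X$, which Guan assumes, and so it does not recover Pollard's complete-data theorem for unbounded distributions.

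\appendix
\numberwithin{equation}{section}

\section{Proofs}\label{sec_proofs}

\subsection{Proofs of Section~\ref{sec_cons}}

\subsubsection{Proof of Theorem~\ref{thm_cons}}

\begin{proof}
By \eqref{eq_lip}, $\Ln-L$ is $2c$-Lipschitz on the compact set $\X^k$.
Its supremum norm therefore exceeds its maximum modulus on a finite $\eta$-net by at most $2c\eta$.
That maximum is $o_P(1)$ by the law of large numbers, and $\eta>0$ is arbitrary. Hence
\[
0\le L(\Mn)-L(\Ms)\le2\sup_{\X^k}|\Ln-L|=o_P(1).
\]
For $\epsilon>0$, the points of $\X^k$ at distance at least $\epsilon$ from every reordering of $\Ms$ form a compact set.
On it, the continuous function $L-L(\Ms)$ is positive, and so bounded away from zero.
Thus $\Mn$ lies in this set with probability tending to zero.
\end{proof}

\subsection{Proofs of Section~\ref{sec_rate}}

\subsubsection{Proof of Lemma~\ref{lem_size}}

\begin{proof}
By \eqref{eq_lip}, $\bH\mapsto g_{\bH}$ is $2c$-Lipschitz on the unit ball.
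Since $g_{\bm0}=0$, this also gives $g_{\bH}\le2c\|\bH\|$. Let
\[
A_t=\{(\bx,\br)\;:\;\bx\in\X,\ \br\ne\bm0,\ |d_l(\Ms)-d_m(\Ms)|\le2ct\ \text{for some }l\ne m\}.
\]
Suppose that $\|\bH\|\le t$ and $(\bx,\br)\notin A_t$.
Either $\br=\bm0$ and all $d_l$ vanish, or, by \eqref{eq_lip}, the $d_l$ are ordered in the same way at $\Ms$ and at $\Ms+\bH$.
In both cases $g_{\bH}=0$.
By \eqref{eq_affine}, on $A_t$ the point $\bx$ lies in one of finitely many slabs of width $O(t)$.
As $f$ is bounded with bounded support, $\Pt(A_t)=O(t)$.
\end{proof}

\subsubsection{Proof of Lemma~\ref{lem_fluct}}

We use Bernstein's inequality in the following weakened form \citep[Chapter~2]{boucheron2013}.
If $0\le g\le b$ and $\Pt g^2\le v$, then for all $\eta>0$,
\[
\Pr\big(|(\Pt_n-\Pt)g|>\eta\big)\le2\exp\Big(-\frac{n\eta^2}{2(v+b\eta)}\Big).
\]

\begin{proof}
Write $w(\bH)=n^{-1/2}\|\bH\|+\|\bH\|^2$ and fix $\epsilon\in(0,1)$.
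For a fixed $\bH$ of norm $t\in(0,1]$, Lemma~\ref{lem_size} allows $b=Kt$ and $v=K^3t^3$.
With $\eta=\epsilon w(\bH)$ we have $v+b\eta\le2K^3t\,w(\bH)$.
Since $w(\bH)/t\ge n^{-1/2}$,
\begin{equation}\label{eq_tail}
\Pr\big(|(\Pt_n-\Pt)g_{\bH}|>\epsilon w(\bH)\big)\le2\exp\Big(-\frac{\epsilon^2\sqrt n}{4K^3}\Big).
\end{equation}

The set $T=\{n^{-2}\le\|\bH\|\le1\}$ contains an $n^{-3}$-net with $O(n^{3kp})$ points.
By \eqref{eq_tail} and a union bound, with probability tending to one, $|(\Pt_n-\Pt)g_{\bH'}|\le\epsilon w(\bH')$ at every net point $\bH'$.
On $T$, the map $\bH\mapsto(\Pt_n-\Pt)g_{\bH}$ is $2K$-Lipschitz, $w$ is $3$-Lipschitz, and $w\ge n^{-5/2}$.
So on the same event, for all $\bH\in T$,
\[
|(\Pt_n-\Pt)g_{\bH}|\le\epsilon w(\bH)+(2K+3)n^{-3}\le\{\epsilon+(2K+3)n^{-1/2}\}\,w(\bH).
\]

Finally, with probability at least $1-K/n$, no observation falls in $A_{n^{-2}}$.
In that case, for all $\|\bH\|\le n^{-2}$, we have $\Pt_ng_{\bH}=0$ and $0\le\Pt g_{\bH}\le K^2\|\bH\|^2\le K^2n^{-3/2}w(\bH)$.
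The supremum in the lemma is therefore at most $2\epsilon$ with probability tending to one.
\end{proof}

\subsubsection{Proof of Lemma~\ref{lem_mean}}

\begin{proof}
The unit sphere is compact and $J$ is a quadratic form.
It is thus enough to prove $t^{-2}\Pt g_{\bH}\to J(\bU)$ along any sequence with $1\ge t=\|\bH\|\to0$ and $\bH/t\to\bU$.

The gain vanishes unless the label changes.
Hence $\Pt g_{\bH}$ is the sum, over $\br\ne\bm0$ and ordered pairs $l\ne m$, of
\[
I=\int(d_l-d_m)(\bx,\br,\Ms+\bH)\;\chi(\bx)\,q_{\br}(\bx)f(\bx)\,d\bx,
\]
where $\chi(\bx)$ indicates that $(\bx,\br)$ has label $l$ under $\Ms$ and label $m$ under $\Ms+\bH$.
Fix $\br,l,m$, and drop these indices from $\delta,\bnu,\Pi,F$.

Substitute $\bx=\by+ts\bnu$ with $\by\in\Pi$ and $s\in\R$.
Then $d\bx=t\,ds\,dS(\by)$, and by \eqref{eq_affine},
\begin{equation}\label{eq_old}
t^{-1}(d_l-d_m)(\bx,\br,\Ms)=-2\delta s .
\end{equation}
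Where $\chi f\ne0$, the difference $d_l-d_m$ is nonpositive at $\Ms$ and nonnegative at $\Ms+\bH$, and by \eqref{eq_lip} it changes by at most $2ct$.
We may therefore integrate over the fixed bounded set
\[
\Omega=\{(\by,s)\;:\;0\le s\le c/\delta,\ \|\by\|\le B+c/\delta\}.
\]
Put $a(\by)=\langle\be_m(\by),\bu_m\rangle-\langle\be_l(\by),\bu_l\rangle$.
Since $d_l(\Ms+\bH)=d_l(\Ms)-2\langle\be_l,\bh_l\rangle+\|\bh_l\circ\br\|^2$, and likewise for $m$,
\begin{equation}\label{eq_new}
t^{-1}(d_l-d_m)(\bx,\br,\Ms+\bH)\to2\{a(\by)-\delta s\}\qquad\text{uniformly on }\Omega .
\end{equation}

Next we find the limit of $\chi$.
For $j\notin\{l,m\}$, the hyperplanes $\Pi_{lj}^{\br}$ and $\Pi$ differ, because they reflect $\bmu_l^\ast\circ\br$ to the distinct points $\bmu_j^\ast\circ\br$ and $\bmu_m^\ast\circ\br$.
So for $S$-almost every $\by\in\Pi$, each such $d_j$ is strictly above or strictly below the common value $d_l=d_m$ at $(\by,\br,\Ms)$.
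For small $t$, these strict inequalities persist at $\bx=\by+ts\bnu$, under both $\Ms$ and $\Ms+\bH$.
If $\by\notin F$, some $d_j$ is below, and eventually $\chi=0$.
If $\by\in F$, all are above, so both labels lie in $\{l,m\}$ and are decided by the signs in \eqref{eq_old} and \eqref{eq_new}.
Consequently, for almost every $(\by,s)$,
\[
\chi(\by+ts\bnu)\to\ind\big(\by\in F,\ 0<\delta s<a(\by)\big).
\]

We have shown that $t^{-2}I=\int_\Omega G_t(\by,s)f(\by+ts\bnu)\,ds\,dS(\by)$, where the functions $G_t$ are uniformly bounded and converge almost everywhere to
\[
G(\by,s)=2\{a(\by)-\delta s\}_+\;\ind(\by\in F)\,q_{\br}(\by).
\]
Replacing $G_t$ by $G$ costs $o(1)$, by bounded convergence.
Then replacing $f(\by+ts\bnu)$ by $f(\by)$ costs $o(1)$, by Assumption~\ref{as_density}.
As $a\le4B\le c$ on $\X$,
\[
t^{-2}I\to\int_F\Big(\int_0^{c/\delta}2(a-\delta s)_+\,ds\Big)q_{\br}f\,dS
=\frac1\delta\int_Fa_+^2\,q_{\br}f\,dS .
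\]
Exchanging $l$ and $m$ turns $a$ into $-a$, and $a_+^2+(-a)_+^2=a^2$.
Summing over $\br$ and the pairs gives $J(\bU)$.
\end{proof}

\subsubsection{Proof of Theorem~\ref{thm_quad}}

\begin{proof}
Average \eqref{eq_id} over the sample.
Since $\Pt_n\Delta=\bm\gamma-n^{-1/2}\bm\xi_n$, the definition of $\bG$ gives
\begin{align*}
\Ln(\Ms+\bH)-\Ln(\Ms)
&=(\bm\gamma-n^{-1/2}\bm\xi_n)^T\bH+\tfrac12\bH^T\bG\bH\\
&\quad+\bH^T(\Pt_n\bm W-\Pt\bm W)\bH-(\Pt_n-\Pt)g_{\bH}-\{\Pt g_{\bH}-J(\bH)\}.
\end{align*}
At $\bH=\bH_n$, the three terms in the second line have the required order by the law of large numbers, Lemma~\ref{lem_fluct} and Lemma~\ref{lem_mean}, respectively.
If $\bm\gamma=\bm0$, then $\Delta$ has covariance $\bm\Xi$, and the central limit theorem gives the limit of $\bm\xi_n$.

Under Assumption~\ref{as_free}, as $t\downarrow0$ we can choose $\bH=-t\bm\gamma+o(t)$ with $\Ms+\bH\in\X^k$.
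Taking expectations in \eqref{eq_id} and using $g_{\bH}\ge0$, we get
\[
0\le L(\Ms+\bH)-L(\Ms)\le\bm\gamma^T\bH+\|\bH\|^2=-t\|\bm\gamma\|^2+o(t).
\]
Hence $\bm\gamma=\bm0$.
\end{proof}

\subsubsection{Proof of Corollary~\ref{cor_clt}}

\begin{proof}
Put $\bu_n=\sqrt n(\Mn-\Ms)$ and $\bv_n=\bG^{-1}\bm\xi_n=O_P(1)$.
For any random sequence $\bm w_n=o_P(\sqrt n)$, completing the square in Theorem~\ref{thm_quad} gives
\[
n\{\Ln(\Ms+n^{-1/2}\bm w_n)-\Ln(\Ms)\}+\tfrac12\bv_n^T\bG\bv_n
=\tfrac12(\bm w_n-\bv_n)^T\bG(\bm w_n-\bv_n)+o_P(1+\|\bm w_n-\bv_n\|^2).
\]
By Assumption~\ref{as_free}, there is a choice $\bm w_n=\bv_n+o_P(1)$ with $\Ms+n^{-1/2}\bm w_n\in\X^k$.
For this choice the right side is $o_P(1)$.
The choice $\bm w_n=\bu_n$ is allowed by Theorem~\ref{thm_cons}, and it makes the left side no larger.
If $\lambda>0$ is the least eigenvalue of $\bG$, it follows that
\[
\tfrac\lambda2\|\bu_n-\bv_n\|^2\le o_P(1)\,(1+\|\bu_n-\bv_n\|^2).
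\]
Thus $\bu_n-\bv_n=o_P(1)$, and Slutsky's lemma gives \eqref{eq_clt}.
\end{proof}

\subsubsection{Proof of Lemma~\ref{lem_compare}}

\begin{proof}
(a) Fix $\br\ne\bm0$ and $l\ne m$, and write $\bnu=\bnu_{lm}^{\br}$.
Let $E(\bM)$ be the bisector, or the face, of centers $l$ and $m$ of $\bM$, and let $E=E(\Ms)$.
Guan's assumptions say that $f$, which we extend by zero, is continuous on $\X$, and that
\[
\int_{E(\bM)}f(\bx)\,\{(\bx-\bm b)\circ\br\}\{(\bx-\bm b')\circ\br\}^T\,dS(\bx)
\]
is continuous in $\bM$ for all fixed $\bm b,\bm b'\in\R^p$.
Take a diagonal entry $(j,j)$ with $r_j=1$.
The identity $(x_j-1)^2+(x_j+1)^2-2x_j^2=2$ shows that $\int_{E(\bM)}f\,dS$ is continuous in $\bM$.
Translating all centers by $s\bnu$ translates $E$ by $s\bnu$.
So $\psi_s(\by)=f(\by+s\bnu)-f(\by)$ satisfies $\int_E\psi_s\,dS\to0$ as $s\to0$.

We finish with Scheff\'e's argument.
Since $\X$ is compact, $f$ is bounded and upper semicontinuous on $\R^p$, with bounded support.
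Hence $(\psi_s)_+\to0$ pointwise, and its integral over $E$ tends to zero by bounded convergence.
As $|\psi_s|=2(\psi_s)_+-\psi_s$ and $F_{lm}^{\br}\subset E$, Assumption~\ref{as_density} follows.

(b) Since $J\ge0$, Assumption~\ref{as_pd} makes $\Pt\bm W$ positive definite, that is, $\Pt(\ell^\ast=l,\,r_j=1)>0$ for all $l,j$.
If $\bv\in\R^p$ has $v_j\ne0$, then $\langle\be_l,\bv\rangle\ne0$ almost surely on this event, because hyperplanes are $\mathbb P$-null.
So $\bm\Xi$ is positive definite, and the limit law in \eqref{eq_clt} charges every open ball.
As $\Mn\in\X^k$, this forces $\dist(\bu,\sqrt n(\X^k-\Ms))\to0$ for every $\bu\in\R^{kp}$.
These functions of $\bu$ are $1$-Lipschitz, so the convergence is uniform on $\|\bu\|\le2$.
Taking $n=\lceil\|\bH\|^{-2}\rceil$ and $\bu=\sqrt n\,\bH$ gives Assumption~\ref{as_free}.
\end{proof}

\subsection{Proofs of Section~\ref{sec_truth}}

\subsubsection{Proof of Theorem~\ref{thm_truth}}

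\begin{proof}
Work on the event $(\kappa_n+2)\beta<\rho/2$, whose probability tends to one.
We have
\[
n\Ln(\Mn)\le n\Ln(\Mss)\le n\beta^2=n_{\min}(\kappa_n\beta)^2 .
\]
Each true cluster $l$ has at least $n_{\min}$ complete observations, so one of them is within $\kappa_n\beta$ of an estimated center.
That center is within $(\kappa_n+1)\beta<\rho/2$ of $\bmu_l^{\ast\ast}$.
The $k$ centers found in this way are therefore distinct, and we call them $\hat{\bmu}_1,\dots,\hat{\bmu}_k$.
If $z_i=l\ne m$, then in every coordinate $j$,
\[
|x_{ij}-\hat\mu_{lj}|\le(\kappa_n+2)\beta<\rho-(\kappa_n+2)\beta\le|x_{ij}-\hat\mu_{mj}| .
\]
Thus $z_i$ is an optimal label under $\Mn$, whatever the pattern $\br_i$.

Let $Q(\bM)=n^{-1}\sum_i\|(\bx_i-\bmu_{z_i})\circ\br_i\|^2$.
We have obtained $Q(\Mn)=\Ln(\Mn)\le\Ln(\Mss)\le Q(\Mss)$.
Let $n_{lj}$ and $\bar x_{lj}$ be the number and the mean of the observed $j$-th entries in true cluster $l$.
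Up to a term free of $\bM$, $Q(\bM)$ equals $\sum_{l,j}(n_{lj}/n)(\mu_{lj}-\bar x_{lj})^2$.
Since $1\ge n_{lj}/n\ge\kappa_n^{-2}\ge(2\beta/\rho)^2$,
\[
(2\beta/\rho)^2\sum_{l,j}(\hat\mu_{lj}-\bar x_{lj})^2\le\sum_{l,j}(\mu_{lj}^{\ast\ast}-\bar x_{lj})^2 .
\]
The lower bound on $n_{lj}/n$ also shows that $\Pr(z_1=l,\,r_{1j}=1)>0$.
By the law of large numbers and Assumption~\ref{as_truth}, $\bar x_{lj}\to\mathbb E[x_{1j}\mid z_1=l,\,r_{1j}=1]=\mu_{lj}^{\ast\ast}$ in probability.
The last display then gives $\hat\mu_{lj}\to\mu_{lj}^{\ast\ast}$ in probability.
\end{proof}

\end{document}
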